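# Optimal Power Control for Threshold Packet Forwarding with Local Channel Knowledge: How Many Received-Power Levels Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the forwarder's dilemma with fading links, a packet is delivered by a source and a relay that may each know only their own channel gains. The best pair of power control policies solves a non-concave team problem, which has been handled by best-response iterations without a global guarantee. We ask how many distinct received-power levels the nodes need. We assume independent gains, continuously adjustable powers and a step efficiency function, with either the product SNR of the forwarding model or the exact amplify-and-forward SNR. First, if the gains have finite second moments, finitely many levels suffice, and their number is at most logarithmic in these moments. For finitely many channel states, an optimum can be computed in polynomial time. Second, if both gains have continuous laws with nondecreasing hazard rates (Rayleigh, Rice, Nakagami with $m\ge1$), one level suffices: truncated channel inversion at both nodes, or silence, is globally optimal. Third, for the product SNR and Nakagami fading, the condition $m\ge 1$ is sharp. When $m<1$ and the normalized energy price $\kappa$ is small, $\Theta(\ln(1/\kappa))$ levels are necessary and sufficient. The combined cost of outage and energy is then of order $\kappa^{2m/(1+m)}\ln(1/\kappa)$, against $\kappa^m$ for truncated channel inversion.

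## 1 Introduction

A node of an ad hoc network reaches its destination only if a neighbor spends energy on its behalf. The forwarder's dilemma [3] is the basic model of this dependence. Berri, Lasaulce and Radjef [1], [2] added fading, power control and partial channel state information (CSI) to it. Using [4], they reduced the Pareto frontier of the long-term utilities to the maximization of a weighted utility over one-stage policies. They attacked this bilinear program by sequential best responses and left global optimality open. Their simulations suggest that local CSI loses little against global CSI, but the form of the optimal local policies was not determined.

That form is not obvious. The end-to-end signal-to-noise ratio (SNR) in [1] is the product of two received powers, so a strong hop can compensate for a weak one. With local CSI, however, neither node knows when compensation is needed. A node could vary its received power continuously with its gain, or hold it constant and stay silent in deep fades, or do something in between. This leads to our question: *how many received-power levels does an optimal pair of policies use?*

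For a single link, one level is optimal. This is truncated channel inversion, which minimizes outage under an average power constraint [5]. Extensions to relaying let the power controller see all the relevant gains [6], [7], or use decode-and-forward, where each hop has its own threshold [8]. For interference networks with local CSI, threshold rules are optimal when the power is binary [9], and fractional power control has been optimized over its exponent [10]. General finite team problems are NP-hard [11]. To our knowledge, no earlier work finds the global optimum when two separately informed transmitters can trade one hop against the other. We do so for independent gains, continuous powers and a step efficiency function. The contributions are as follows.

▶ For all fading laws with finite second moments, we show that some optimal pair uses finitely many received-power levels, and we bound their number explicitly (Proposition 1). For finite sets of gains, we give an exact polynomial-time algorithm (Proposition 2).

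▶ We prove that truncated channel inversion at both nodes, or silence, is globally optimal when the gains have continuous laws with nondecreasing hazard rates (Proposition 3). This result and the previous two also hold for the exact amplify-and-forward SNR.

▶ For the product SNR and Rayleigh fading, we obtain the optimum in closed form (Proposition 4). We also exhibit a continuum of suboptimal fixed points of the best-response iteration.

▶ For the product SNR and Nakagami fading, we show that $m=1$ is a sharp boundary. Below it, we determine the order of the optimal number of levels, of the optimal performance, and of the best performance with any fixed number of levels, as the price of energy vanishes (Proposition 5).

Sec. 2 gives the model and Sec. 3 the team formulation. Sec. 4 treats general fading, and Sec. 5 treats nondecreasing hazard rates. Sec. 6 analyzes Rayleigh and Nakagami fading, and Sec. 7 concludes. The proofs are in the appendices.

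## 2 System model

We use the two-node model of [1]. Node $i\in\{1,2\}$ sends its own packets with power $p_i$ over a link of gain $h_i$. It forwards the packets of Node $-i$ with power $p_i'$ over a link of gain $h_i'$. Its utility is
$$u_i=\varphi(\mathrm{SNR}_i)-\alpha(p_i+p_i'),\qquad \mathrm{SNR}_i=\frac{p_ih_i\,p'_{-i}h'_{-i}}{\sigma^2},\tag{1}$$
where $\alpha>0$. We make the following assumptions:

- the four gains are independent and almost surely positive;
- Node $i$ has *local CSI*, that is, it observes $(h_i,h_i')$, and the nodes may share a lottery $V$ independent of the gains;
- $\varphi(x)=\mathbf 1\{x\ge\gamma_0\}$ for some $\gamma_0>0$, the step function of the original forwarder's dilemma;
- the powers can take any value in $[0,\infty)$.

The objective is the weighted utility $W_\lambda=\lambda_1\mathbb E u_1+\lambda_2\mathbb Eu_2$, with $\lambda_1=\lambda\in(0,1)$ and $\lambda_2=1-\lambda$. We study its maximum and do not consider incentives.

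**Remark 1.** The power sets in [1] are finite, so our optimum is an upper bound for every choice of them. At an optimum, a node never spends more than the value of the packet, since it could stay silent instead. Thus $p_i\le1/\alpha$ and $p'_{-i}\le\lambda_i/(\alpha\lambda_{-i})$, and larger peak constraints are inactive.

**Remark 2.** The exact amplify-and-forward SNR is $\gamma\gamma'/(\gamma+\gamma'+1)$, where $\gamma=p_ih_i/\sigma^2$ and $\gamma'=p'_{-i}h'_{-i}/\sigma^2$ [14]. It reaches $\gamma_0$ if and only if
$$(\gamma-\gamma_0)^+(\gamma'-\gamma_0)^+\ge\gamma_0(1+\gamma_0).$$
This is a product condition with offsets, and we include it below.

## 3 Team formulation of the problem

Grouping the terms of $W_\lambda$ by packet flow gives
$$W_\lambda=\sum_i\lambda_i\Big(\Pr[\mathrm{SNR}_i\ge\gamma_0]-\alpha\mathbb Ep_i-\frac{\lambda_{-i}}{\lambda_i}\alpha\mathbb Ep'_{-i}\Big).$$
The $i$th bracket involves only $p_i$ and $p'_{-i}$. Conditioning on $(V,h_i',h_{-i})$ shows that these three variables cannot increase its supremum. The two flows can therefore be optimized separately. For flow $i$, set
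$$X=\frac{p_ih_i}{\sigma\sqrt{\gamma_0}},\quad Y=\frac{p'_{-i}h'_{-i}}{\sigma\sqrt{\gamma_0}},\quad H=\frac{h_i}{\alpha\sigma\sqrt{\gamma_0}},\quad G=\frac{\lambda_i\,h'_{-i}}{\lambda_{-i}\,\alpha\sigma\sqrt{\gamma_0}}.$$
The bracket becomes
$$J(X,Y)=\Pr\big[(X-a)^+(Y-b)^+\ge1\big]-\mathbb E\frac XH-\mathbb E\frac YG,\tag{2}$$
with $a=b=0$. For the SNR of Remark 2, replace $\sigma\sqrt{\gamma_0}$ by $\sigma^2\sqrt{\gamma_0(1+\gamma_0)}$ and take $a=b=\sqrt{\gamma_0/(1+\gamma_0)}$.

From now on, $a,b\ge0$ are arbitrary unless stated otherwise. The source chooses $X\ge0$ from $H$ and the relay chooses $Y\ge 0$ from $G$, possibly with private randomization. We write $J^\star$ for the supremum of (2). The optimal weighted utility is $\lambda_1J_1^\star+\lambda_2J_2^\star$.

**Definition 1.** *A ladder with $K\ge0$ levels $x_1>\dots>x_K>0$ is a pair of policies such that*
$$X\in\{0,a+x_1,\dots,a+x_K\},\qquad Y\in\{0,b+y_1,\dots,b+y_K\},\qquad y_k=1/x_k .$$
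*It is monotone if $X$ and $Y$ are nondecreasing deterministic functions of $H$ and $G$.*

We call $\{X=a+x_k\}$ *source class $k$* and $\{Y=b+y_j\}$ *relay class $j$*. A packet is delivered exactly when both nodes are active and $j\ge k$. The ladder with no level is silence. A monotone ladder with one level is truncated channel inversion at both nodes.

## 4 Characterization of the optimal policies

Let $D_H=\operatorname{ess\,sup}H/\operatorname{ess\,inf}H$ be the dynamic range of $H$, and define $D_G$ likewise.

**Proposition 1.** *Assume that $B=\min\{\mathbb E[H^2]\,\mathbb E[G^2],\ D_HD_G\}$ is finite. Then $J^\star$ is attained by a monotone ladder with*
$$K\le 1+\max\{0,\log_{32}B\}\tag{3}$$
*levels.*

(See Appendix A.)

**Comment 1.** The received powers are thus quantized even when the gains and the powers are continuous. Each additional level requires a factor $32$, about 15 dB, of combined dynamic range. For gains in $[0.04,10]$, the range simulated in [1], at most four levels are needed. We do not claim that the constant $32$ is best possible.

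**Comment 2.** Discrete optimizers are familiar from amplitude-constrained channel capacity [12], and two of our optimality conditions resemble Lloyd's conditions for quantizers [13]. The bound (3) comes from two further moves, deleting a level and merging two levels. Both change the policies of the two nodes at once, which a best response cannot do.

Suppose now that $H$ and $G$ each take finitely many values. Rank the values of $H$ from best to worst, and the $n_G$ values of $G$ from worst to best.

***Algorithm 1.***

1. ***Arcs.*** *For all $i<i'$ and $j<j'$, create an arc $(i,j)\to(i',j')$. Let $\mathcal S$ be the event that the rank of $H$ lies in $(i,i']$, and $\mathcal R$ the event that the rank of $G$ lies in $(j,j']$. With $A=\mathbb E[1/H;\mathcal S]$ and $A'=\mathbb E[1/G;\mathcal R]$, give the arc the level $\sqrt{A'/A}$ and the weight*
$$\Pr[\mathcal S]\Pr[\operatorname{rank}(G)>j]-aA-bA'-2\sqrt{AA'}.$$
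2. ***Initialization.*** *Set $F(0,j)=0$ for all $j$, and $F=-\infty$ elsewhere.*
3. ***Scan.*** *Visit the arcs once, in order of decreasing level. At each arc, replace $F(i',j')$ by $F(i,j)+\text{weight}$ if the latter is larger.*
4. ***Output.*** *Return $\max_iF(i,n_G)$ and a path that attains it.*

**Proposition 2.** *If $H$ and $G$ take at most $n$ values each, Algorithm 1 returns $J^\star$ and an optimal ladder in $O(n^4\log n)$ arithmetic operations, comparisons and square roots.*

(See Appendix B.) Scanning arcs by slope is a standard device for optimizing over convex polygons; see, e.g., [15].

## 5 Optimality of truncated channel inversion

**Definition 2.** *A gain $H$ has a nondecreasing hazard rate if its distribution function is continuous and $\Lambda_H(t)=-\ln\Pr[H>t]$ is convex on $[0,\infty)$, the value $+\infty$ being allowed.*

Every log-concave density has this property [16]. It therefore holds for the power gains of Rayleigh fading, Nakagami fading with $m\ge1$ and Rice fading [17]. It also holds for sums of independent such gains, which arise from maximal-ratio combining.

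**Proposition 3.** *If $H$ and $G$ have nondecreasing hazard rates, then for all $a,b\ge0$, $J^\star$ is attained by silence or by truncated channel inversion at both nodes.*

(See Appendix C.)

**Comment 3.** The two hops may have different laws, and there is no restriction on $\alpha$, $\lambda$ or $\gamma_0$. The optimization over pairs of functions reduces to the choice of two cutoffs $s$ and $t$. Writing $A(s)=\mathbb E[1/H;H>s]$ and $A'(t)=\mathbb E[1/G;G>t]$, we have
$$J^\star=\sup_{s,t>0}\Big\{\Pr[H>s]\Pr[G>t]-aA(s)-bA'(t)-2\sqrt{A(s)A'(t)}\Big\}.\tag{4}$$
Although the hops can compensate for each other, nothing is gained by using this freedom.

**Comment 4.** For the product SNR, the results extend approximately to a nondecreasing $\varphi$ with values in $[0,1]$. Suppose that $\varphi(\gamma_1)\le\epsilon$ and $\varphi(\gamma_2)\ge1-\epsilon$, with $\gamma_1<\gamma_2$. Then a pair that is optimal for the step at $\gamma_2$ loses at most $2\epsilon+\sqrt{\gamma_2/\gamma_1}-1$ per flow under $\varphi$.

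Indeed, $\mathbf 1\{x\ge\gamma_2\}-\epsilon\le\varphi(x)\le\mathbf 1\{x\ge\gamma_1\}+\epsilon$. Moreover, a pair with $J\ge 0$ for the step at $\gamma_1$ has energy cost at most $1$, and multiplying both powers by $\sqrt{\gamma_2/\gamma_1}$ preserves its deliveries for the step at $\gamma_2$. For $\varphi(x)=(1-e^{-x})^\ell$, the resulting loss is $O(\ln\ln\ell/\ln\ell)$ as the packet length $\ell$ grows.

## 6 Performance analysis

In this section $a=b=0$, and we define the *normalized energy price*
$$\kappa=(\mathbb EH\,\mathbb EG)^{-1/2}.$$
For $\lambda=1/2$, it equals $\alpha\sigma\sqrt{\gamma_0/(\bar h_i\bar h'_{-i})}$, where bars denote means.

### 6.1 Rayleigh fading

Let $E_1(\tau)=\int_\tau^\infty e^{-z}\,dz/z$ and $\Psi(\tau)=\tau e^\tau E_1(\tau)$. The function $\Psi$ is increasing, since $\Psi(\tau)=\mathbb E[\tau/(\tau+Z)]$ for a standard exponential $Z$. Let $\tau_*\approx0.610$ solve $\Psi(\tau_*)=1/2$, and put $\kappa_*=\tau_*e^{-\tau_*}\approx0.331$.

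**Proposition 4.** *Let $a=b=0$ and let $H$ and $G$ be exponential. If $\kappa\ge\kappa_*$, silence is optimal. Otherwise, let $\tau<\tau_*$ solve $\tau e^{-\tau}=\kappa$. Then*
$$J^\star=e^{-2\tau}\big(1-2\Psi(\tau)\big).$$
*This value is attained when each node transmits if and only if its gain exceeds $\tau$ times its mean, with level $x_1=\sqrt{\mathbb EH/\mathbb EG}$.*

(See Appendix D.)

**Comment 5.** Proposition 4 also solves the outage problem under average power constraints $\bar P$ and $\bar P'$. If
$$\frac{\bar P\bar P'\,\bar h_i\bar h'_{-i}}{\sigma^2\gamma_0}=E_1(\tau)^2\quad\text{with }\tau<\tau_*,$$
then the largest delivery probability is $e^{-2\tau}$. To see this, take $\lambda=1/2$ and choose $\alpha$ so that $\kappa=\tau e^{-\tau}$. The rescaling $(X,Y)\to(cX,Y/c)$ preserves deliveries and can equalize the two costs. Any admissible pair therefore has delivery probability at most $J^\star+2\kappa E_1(\tau)=e^{-2\tau}$. A rescaling of the optimal pair attains this bound.

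**Comment 6.** With global CSI, the optimum is $\mathbb E(1-2/\sqrt{HG})^+$, so $1-J\sim2\pi\kappa$ as $\kappa\to0$. With local CSI, $1-J^\star\sim2\kappa\ln(1/\kappa)$. The absolute loss vanishes, in line with the observation in [1], but the ratio of the two shortfalls is unbounded. Furthermore, for $\kappa\ge\kappa_*$ local CSI yields no positive utility, whereas global CSI does.

**Comment 7.** Take any $s,t>0$ with $se^{-s}\,te^{-t}=\kappa^2$. Consider the one-level ladder with cutoffs $s\,\mathbb EH$ and $t\,\mathbb EG$ and level $x_1=se^{-t}\,\mathbb EH$. Each policy is a best response to the other, so this pair is a fixed point of the iteration of [1]. For $\kappa<1/e$ these fixed points form a continuum. Appendix D shows that all those with $s\ne t$ are strictly suboptimal.

### 6.2 Fading more severe than Rayleigh

Let $H$ and $G$ be gamma distributed with shape $m\in(0,1)$. This includes Nakagami fading with $1/2\le m<1$. We call $\mathcal L=1-J$ the *shortfall*. It is the outage probability plus the energy cost.

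**Proposition 5.** *Let $a=b=0$ and let $H$ and $G$ be gamma distributed with shape $m\in(0,1)$. Put $\eta=(1-m)/(1+m)$. As $\kappa\to0$:*

1. *the optimal shortfall is $\Theta\big(\kappa^{1-\eta}\ln(1/\kappa)\big)$, where $1-\eta=2m/(1+m)$;*
2. *for fixed $K\ge 1$, the least shortfall among pairs in which $X$ takes at most $K$ positive values is $\Theta\big(\kappa^{(1-\eta)K/(K+\eta)}\big)$;*
3. *in every optimal pair, $X$ and $Y$ each take $\Omega(\ln(1/\kappa))$ values, and some optimal ladder has $O(\ln(1/\kappa))$ levels.*

*The constants depend only on $m$, and in item 2 also on $K$.*

(See Appendix E.)

**Comment 8.** For $K=1$, the exponent in item 2 is $m$, which is smaller than $2m/(1+m)$. Every additional level improves the exponent. Together with Proposition 3, this gives a dichotomy: *for the product SNR and Nakagami-$m$ fading on both hops, at most one level is needed at every energy price if and only if $m\ge1$.* Item 3 also shows that the logarithmic growth in (3) cannot be improved.

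## 7 Conclusion

For threshold reception, independent gains and continuous powers, we have characterized the globally optimal local-CSI policies of the forwarding model of [1]. Finitely many received-power levels suffice whenever the gains have finite second moments. One level suffices under nondecreasing hazard rates. For the product SNR and Nakagami fading with $m<1$, the number of levels grows logarithmically as energy becomes cheap.

We have not proved that optimal policies are unique, and our results for smooth efficiency functions are only approximate. The exact optimum for $\varphi(x)=e^{-c/x}$ remains open, as do correlated hops and routes with three or more hops.

## Appendix A: Proof of Proposition 1

Let $J_N$ be the supremum of $J$ over ladders with at most $N$ levels. Write $\pi_k$ and $\rho_k$ for the probabilities of source class $k$ and relay class $k$. The delivery probability of a ladder is $\sum_{j\ge k}\pi_k\rho_j$.

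**Lemma 1.** *The supremum $J_N$ is attained, and $J_N\to J^\star$. Any ladder can be made monotone without lowering $J$ or adding levels.*

*Proof.* The delivery probability depends only on the laws of $X$ and $Y$. For a given law of $X$, the rearrangement inequality shows that $\mathbb E[X/H]$ is smallest when $X$ and $H$ are comonotone. We may therefore take each class to be an interval of quantiles of the gain, randomizing at atoms if necessary.

Take a maximizing sequence with $J\ge0$, so that the costs are at most $1$. Pass to a subsequence along which the interval endpoints converge and each $x_k$ converges in $[0,\infty]$.

If $x_k\to\infty$, bounded cost forces $\pi_i\to0$ for all $i\le k$. Source class $k$ and relay class $k$ then contribute nothing to the limiting delivery probability, and we silence both. The case $x_k\to0$ is symmetric. The remaining levels and classes define a limiting ladder, in which equal levels are merged. Its delivery probability is at least the limiting one, and Fatou's lemma bounds its costs. Hence it attains $J_N$.

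Next, take any pair with finite costs. Let $T=(1+\epsilon)^M$ for an integer $M$. If $X-a\in[1/T,T]$, round $X-a$ up to an integer power of $1+\epsilon$; otherwise set $X=0$. Treat $Y-b$ in the same way. The result is a ladder whose costs are at most $1+\epsilon$ times the original ones. A delivery is lost only if $X-a>T$ or $Y-b>T$. Letting $M\to\infty$ and then $\epsilon\to0$ gives $J_N\to J^\star$.

Finally, replace $X$ by the largest best response to $Y$ among the values that the ladder allows. Since $-x/h$ has increasing differences in $(x,h)$, this response is nondecreasing in $H$. Then do the same for $Y$. ∎

Call a ladder *minimal* if, for some $N$, it attains $J_N$ with as few levels as possible. Consider a minimal ladder with $K\ge1$.

All its classes have positive probability. Indeed, if $\pi_k=0$, relay class $k$ can be moved to level $k-1$, or silenced if $k=1$, without loss. This removes a level. The case $\rho_k=0$ is symmetric.

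Put $x_{K+1}=-a$ and $y_0=-b$. For $1\le k\le K$, define
$$s_k=\frac{x_k-x_{k+1}}{\rho_k},\qquad t_k=\frac{y_k-y_{k-1}}{\pi_k},\qquad \theta_k=\frac{x_{k+1}}{x_k}.$$
Set also $s_0=t_{K+1}=\infty$ and $\theta_0=y_0/y_1$. Then $\theta_{k-1}=y_{k-1}/y_k$ for $1\le k\le K$. We have $0<\theta_k<1$ for $1\le k<K$, while $\theta_0,\theta_K\le0$.

Let $H_k$ be the harmonic mean of $H$ on source class $k$, so that $1/H_k=\mathbb E[1/H\mid X=a+x_k]$. Define $G_k$ likewise. Finally, set
$$R_k=\frac{s_k}{H_k},\qquad S_k=\frac{t_k}{G_k},\qquad \mu_k=\frac{H_{k+1}}{s_k},\qquad \nu_k=\frac{G_k}{t_{k+1}},$$
the last two for $k<K$.

**Lemma 2.** *A minimal ladder has the following properties.*

*(a) Almost surely, $s_k\le H\le s_{k-1}$ on source class $k$, and $H\le s_K$ when $X=0$. Similarly, $t_k\le G\le t_{k+1}$ on relay class $k$, and $G\le t_1$ when $Y=0$.*

*(b) The quantities $x_k\pi_k/H_k$ and $y_k\rho_k/G_k$ have a common value $e_k$, and*
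$$\frac{R_k}{1-\theta_k}=\frac{S_k}{1-\theta_{k-1}}=\frac{e_k}{\pi_k\rho_k}.\tag{5}$$

*(c) $R_k+S_k<1$ for $1\le k\le K$.*

*(d) $\mu_k\nu_k<1/8$ for $1\le k<K$.*

*Proof.* (a) A source that moves from level $k$ to level $k+1$, or to silence if $k=K$, loses delivery probability $\rho_k$ and saves $(x_k-x_{k+1})/H$. Neither this move nor its reverse can be profitable on an event of positive probability. The argument for the relay is the same.

(b) A small change of $x_k$, with $y_k=1/x_k$, leaves the deliveries unchanged. Hence $x_k\pi_k/H_k+\rho_k/(x_kG_k)$ is stationary in $x_k$, and its two terms are equal. Substituting the definitions of $s_k$ and $t_k$ gives (5).

(c) Delete level $k$: move source class $k$ to level $k+1$ and relay class $k$ to level $k-1$, where levels $K+1$ and $0$ mean silence. Only the deliveries between these two classes are lost, and they have probability $\pi_k\rho_k$. The cost saved is
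$$\frac{\pi_k(x_k-x_{k+1})}{H_k}+\frac{\rho_k(y_k-y_{k-1})}{G_k}=\pi_k\rho_k(R_k+S_k).$$
By minimality, $J$ must decrease strictly.

(d) Write $\theta,\mu,\nu$ for $\theta_k,\mu_k,\nu_k$. Merge levels $k$ and $k+1$ into one level $x\in[x_{k+1},x_k]$. The delivery probability increases by $M=\pi_{k+1}\rho_k$. Apart from the unchanged offset terms, the cost of the four classes involved changes from $2(e_k+e_{k+1})$ to
$$e_k\Big(\frac x{x_k}+\frac{x_k}x\Big)+e_{k+1}\Big(\frac x{x_{k+1}}+\frac{x_{k+1}}x\Big).$$
The minimum of this expression over $x>0$ is attained in $[x_{k+1},x_k]$ and equals
$$2\sqrt{(e_k+e_{k+1})^2+e_ke_{k+1}(1-\theta)^2/\theta}.$$
By minimality, it exceeds $2(e_k+e_{k+1})+M$. The definitions give
$$e_k=\frac{M\theta}{(1-\theta)\nu},\qquad e_{k+1}=\frac{M\theta}{(1-\theta)\mu}.$$
Squaring and substituting, then applying the Cauchy–Schwarz inequality, we obtain
$$1>\frac{\mu+\nu}{1-\theta}+\frac{\mu\nu}{4\theta}\ge\Big(\sqrt{\mu+\nu}+\tfrac12\sqrt{\mu\nu}\Big)^2.$$
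If $\mu\nu\ge1/8$, then $\mu+\nu\ge 2^{-1/2}$, and the last bracket is at least $2^{-1/4}+2^{-5/2}>1$. This is a contradiction. ∎

*Proof of Proposition 1.* Consider a minimal ladder with $K\ge2$. Since $\theta_1>0\ge\theta_0$, (5) gives $R_1<S_1$, so $R_1<1/2$ by (c). Symmetrically, $S_K<1/2$. Property (c) also gives $R_kS_k<1/4$.

We have $H_{k+1}/H_k=R_k\mu_k$ and $G_k/G_{k+1}=\nu_kS_{k+1}$. Therefore
$$\frac{H_K}{H_1}\cdot\frac{G_1}{G_K}=R_1S_K\prod_{k=2}^{K-1}R_kS_k\prod_{k=1}^{K-1}\mu_k\nu_k<32^{-(K-1)}.$$
It follows at once that $32^{K-1}<D_HD_G$.

For the moment bound, (b) and (c) give
$$\pi_1H_1\,\rho_1G_1=\Big(\frac{\pi_1\rho_1}{e_1}\Big)^2=\Big(\frac{1-\theta_0}{S_1}\Big)^2>1.$$
Hence $H_1/G_1<\pi_1H_1^2\le\mathbb E[H^2]$. Symmetrically, $G_K/H_K<\mathbb E[G^2]$. Thus $32^{K-1}<B$.

Every minimal ladder therefore satisfies (3), whatever the value of $N$. So $J_N$ is eventually constant, and Lemma 1 completes the proof. ∎

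## Appendix B: Proof of Proposition 2

Each finite value of $F$ is the weight of a path that starts at some $(0,j)$ and has nonincreasing levels. A path that ends at some $(i,n_G)$ defines a ladder: each arc gives one source class and one relay class, and the unassigned gains are silent. The value $J$ of this ladder is at least the weight of the path, with equality when the levels are distinct. The empty path represents silence. Hence the output is at most $J^\star$.

Conversely, by Proposition 1 and Lemma 1, some monotone minimal ladder attains $J^\star$. Its classes are consecutive blocks of ranks. By Lemma 2(b), its levels are those of the corresponding arcs. These levels decrease strictly, so the scan visits the arcs in the order of the path, and the output is at least $J^\star$.

There are $O(n^4)$ arcs, each evaluated in constant time from prefix sums. Sorting them dominates the running time. ∎

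## Appendix C: Proof of Proposition 3

We first isolate an elementary inequality. It uses the values $E_1(0.1)=1.8229\ldots$, $E_1(0.5)=0.55977\ldots$ and $E_1(0.62)=0.43656\ldots$, as well as Euler's constant $\gamma_E=0.57721\ldots$. For $0<r<1$, let
$$\phi(r)=\frac{r\ln(1/r)}{1-r}.$$

**Lemma 3.** *Let $\tau>0$, $L=E_1(\tau)$, $d=e^\tau-1$ and $w=1-e^{-\tau}$. No $r\in(0,1)$ satisfies both*
$$\phi(r)\ge L(d+r)\qquad\text{and}\qquad L(2d+r)<w/\tau.\tag{6}$$

*Proof.* Suppose that (6) holds. The second inequality gives $2\Psi(\tau)<1$. Since $\Psi(0.62)>0.503$, we have $\tau<0.62$.

The first inequality fails as $r\to0$. By decreasing $r$, we may therefore assume that it is an equality, and the second one remains true. Then $\phi(r)<c$, where $c=w/\tau-Ld$. Using the identity $\phi(r)=r\ln(1/r)+r\phi(r)$, we get
$$Ld=\phi(r)-Lr\le r\big(\ln(1/r)+c-L\big)\le e^{c-L-1}.$$
Take logarithms and apply the standard bounds
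$$d\ge\tau e^{\tau/2},\qquad L\ge-\gamma_E-\ln\tau+\tau-\frac{\tau^2}4,\qquad \frac w\tau\le1-\frac\tau2+\frac{\tau^2}6.$$
This yields
$$\ln L+Ld+2\tau-\tfrac5{12}\tau^2-\gamma_E\le0.\tag{7}$$

If $\tau\le0.1$, then $\ln L>\ln1.82>\gamma_E$, which contradicts (7).

Suppose that $0.1\le\tau\le0.62$. The function $E_1(\tau)=\int_1^\infty e^{-\tau z}dz/z$ is log-convex. The tangent to $\ln E_1$ at $1/2$ gives $\ln L\ge0.5-2.17\tau$. The left side of (7) is therefore at least
$$\tau e^{0.5-1.67\tau}-0.078-0.17\tau-\tfrac5{12}\tau^2.$$
This function is concave on $[0.1,0.62]$. It exceeds $0.04$ at the left endpoint and $0.019$ at the right endpoint. So it is positive throughout, which again contradicts (7). ∎

*Proof of Proposition 3.* The tails of $H$ and $G$ decay at least exponentially, so Proposition 1 applies. It remains to show that no minimal ladder has $K\ge2$.

Suppose that one does. Since the laws are continuous, the classes coincide almost surely with the intervals of Lemma 2(a). The problem is symmetric under exchanging the two nodes and reversing the order of the levels, so we may assume that $\rho_K\ge\pi_1$. Put
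$$\tau=-\ln\pi_1=\Lambda_H(s_1)>0,\qquad r=t_1/t_2\in(0,1),$$
and define $L,d,w$ as in Lemma 3.

*Lower bound on $R_1$.* The variable $Z=\Lambda_H(H)$ is standard exponential, and source class 1 is $\{Z>\tau\}$. By convexity, $\Lambda_H(t)/t$ is nondecreasing. Hence $s_1/H\ge\tau/Z$ on this class, and
$$R_1\ge\mathbb E[\tau/Z\mid Z>\tau]=\tau e^\tau L=\frac\tau w\,Ld.\tag{8}$$

*Lower bound on $S_1$.* By the definition of $t_1$ and $t_2$,
$$r=\frac{\theta_1(1-\theta_0)}{1-\theta_1}\cdot\frac{\pi_2}{\pi_1}.$$
Now use (5), together with $\theta_0\le0$ and $\pi_2/\pi_1\le(1-\pi_1)/\pi_1=d$:
$$\frac{S_1}{R_1}=1+\frac{\theta_1-\theta_0}{1-\theta_1}\ge1+\frac{\theta_1(1-\theta_0)}{1-\theta_1}\ge1+\frac rd.$$
With (8), this gives
$$S_1\ge\frac\tau w\,L(d+r).\tag{9}$$

*Upper bound on $S_1$.* Condition on relay class 1, and write $G=t_1+U(t_2-t_1)$ with $U\in[0,1]$. Let $\Delta=\Lambda_G(t_2)-\Lambda_G(t_1)$. Then
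$$0<\Delta\le\Lambda_G(t_K)=-\ln\rho_K\le\tau.$$
Convexity of $\Lambda_G$ gives, for $z\in[0,1]$,
$$\Pr[U\le z]\le\frac{1-e^{-z\Delta}}{1-e^{-\Delta}}\le\frac{z\Delta}{1-e^{-\Delta}}\le\frac\tau w\,z.$$
The ratio $t_1/G=r/(r+(1-r)U)$ is a positive decreasing function of $U$. Integrating over its level sets yields
$$S_1\le\frac\tau w\int_0^1\frac{r\,dz}{r+(1-r)z}=\frac\tau w\,\phi(r).\tag{10}$$

Inequalities (9) and (10) give the first half of (6). Inequalities (8) and (9), together with $R_1+S_1<1$, give the second half. This contradicts Lemma 3. ∎

## Appendix D: Proof of Proposition 4

By Proposition 3, it suffices to consider one-level ladders. With cutoffs $s\,\mathbb EH$ and $t\,\mathbb EG$, the expression in (4) is
$$e^{-s-t}-2\kappa\sqrt{E_1(s)E_1(t)}.$$
Since $E_1$ is strictly log-convex, replacing $s\ne t$ by their average strictly increases this value. We must therefore maximize
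$$f(\tau)=e^{-2\tau}-2\kappa E_1(\tau).$$
We have $f(0^+)=-\infty$ and $f(\infty)=0$, and $f'(\tau)$ has the sign of $\kappa-\tau e^{-\tau}$.

If $\kappa\ge1/e$, then $f$ increases to $0$. Otherwise, its only local maximum is the root $\tau<1$ of $\tau e^{-\tau}=\kappa$, where $f(\tau)=e^{-2\tau}(1-2\Psi(\tau))$. This is positive exactly when $\tau<\tau_*$, that is, when $\kappa<\kappa_*$. Equating the costs of the two nodes gives $x_1=\sqrt{\mathbb EH/\mathbb EG}$. ∎

## Appendix E: Proof of Proposition 5

By the rescaling $(X,Y,H,G)\to(cX,Y/c,cH,G/c)$, we may assume that $\mathbb EH=\mathbb EG=1/\kappa$. Below, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. Put
$$\beta=\frac1m-1=\frac{2\eta}{1-\eta}.$$
The common quantile function $Q$ of the gains satisfies $Q(p)\ge c\,p^{1/m}/\kappa$ on $(0,1)$ and $Q(p)\le C\,p^{1/m}/\kappa$ on $(0,1/2]$.

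*Achievability.* Fix $K\ge1$ and $\epsilon\in(0,1)$. For $0\le k\le K$, put $p_k=\epsilon^{k/K}$ and $q_k=\epsilon^{1-k/K}$. Let source class $k$ consist of the quantiles $(p_k,p_{k-1}]$ and relay class $k$ of the quantiles $(q_{k-1},q_k]$. Use the decreasing levels $x_k=(p_k/q_{k-1})^{\beta/2}$.

The outage probability is at most $\sum_{k=0}^Kp_kq_k=(K+1)\epsilon$. Source class $k$ costs at most
$$C\kappa\,x_k\,p_k^{-\beta}=C\kappa\,\epsilon^{-(1+1/K)\beta/2},$$
and relay class $k$ obeys the same bound. The choice $\epsilon=\kappa^{(1-\eta)K/(K+\eta)}$ gives
$$\mathcal L\le CK\,\kappa^{(1-\eta)K/(K+\eta)}.\tag{11}$$
This is the upper bound in item 2. The exponent in (11) differs from $1-\eta$ by at most $1/K$. Taking $K=\lceil\ln(1/\kappa)\rceil$ therefore gives the upper bound in item 1.

*Converse.* Take any pair with $\mathcal L<1/16$. By (11), only such pairs matter when $\kappa$ is small. For $i,j\ge2$, let $\xi_i$ be the $2^{-i}$-quantile of $X$ and $\zeta_j$ the $2^{-j}$-quantile of $Y$. The rearrangement inequality gives
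$$\mathbb E\frac XH+\mathbb E\frac YG\ge c\kappa\Big(\sum_{i\ge2}\xi_i2^{\beta i}+\sum_{j\ge2}\zeta_j2^{\beta j}\Big).\tag{12}$$

Let $I$ be the largest integer with $2^{-I-2}>\mathcal L$, and put $n=I-1$. Then $n\ge1$ and $n\ge\log_2(1/\mathcal L)-4$. For $2\le i\le I$ we have $\xi_i\zeta_2\ge1$, since otherwise the outage probability would be at least $2^{-i-2}$.

Let $j(i)$ be the largest $j$ with $\xi_i\zeta_j\ge1$. It is finite by (12), and it is nonincreasing in $i$. Split $\{2,\dots,I\}$ into the maximal runs on which $j(i)$ is constant, and let $K'$ be their number. Since $j(i)$ is determined by $\xi_i$, the variable $X$ takes at least $K'$ positive values.

Consider a run $i,\dots,i+r-1$ with common value $j$. It makes two contributions to $\mathcal L$:

- Since $\xi_i\zeta_{j+1}<1$, the quantile rectangle $(2^{-i-1},2^{-i}]\times(0,2^{-j-1}]$ is in outage. Its probability is $2^{-i-j-2}$.
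- Since $\xi_{i+r-1}\zeta_j\ge1$, the corresponding two terms of (12) add up to at least $c\kappa\,2^{\beta(i+j+r)/2}$.

Different runs use disjoint rectangles and different terms of (12). We now apply $A+A'\ge A^\eta A'^{\,1-\eta}$ to the two contributions and use $(1-\eta)\beta/2=\eta$. This shows that the run contributes at least $c\,\kappa^{1-\eta}2^{\eta r}$ to $\mathcal L$. The run lengths add up to $n$, so Jensen's inequality gives
$$\mathcal L\ge c\,\kappa^{1-\eta}K'\,2^{\eta n/K'}.\tag{13}$$

If $X$ takes at most $K$ positive values, then $K'\le K$, and (13) gives $\mathcal L\ge c\,\kappa^{1-\eta}\mathcal L^{-\eta/K}$. This is the lower bound in item 2.

Now consider an optimal pair, which exists by Proposition 1. The upper bound in item 1 implies that $n\ge c\ln(1/\kappa)$. Since $K'2^{\eta n/K'}\ge\eta n\ln2$, inequality (13) gives the lower bound in item 1.

Comparing (13) with the upper bound in item 1 also gives $K'2^{\eta n/K'}\le Cn$. Hence $n/K'$ is bounded, and $K'\ge c\ln(1/\kappa)$. The same argument applies to $Y$.

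Finally, $\mathbb E[H^2]\,\mathbb E[G^2]=C\kappa^{-4}$, so Proposition 1 provides an optimal ladder with $O(\ln(1/\kappa))$ levels. ∎
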